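# A Steinitz theorem for linearity partitions in three-variable linear semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cost vectors of a linear semi-infinite programming problem split into maximal relatively open convex cones on which the optimal value is linear. This paper determines, up to homeomorphism, all the partitions that arise in this way from problems in three variables whose feasible set is compact and has nonempty interior. A partition of the 2-sphere into cells occurs if and only if it satisfies four topological conditions. Equivalently, these conditions characterize the facial structures of all three-dimensional convex bodies. No countability or smoothness is assumed, and the case of finitely many cells is Steinitz's theorem. The realizing problem can be chosen with a compact index set and continuous coefficients, and so that the supports of its dual optimal solutions reproduce the given partition.

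**Key words** Sensitivity analysis, linear semi-infinite programming, linearity cones, facial structure, Steinitz's theorem.

## 1 Introduction

Given a linear semi-infinite programming (LSIP) problem, Goberna, Terlaky and Todorov [6] proved that the nonzero cost vectors with finite optimal value are partitioned into maximal relatively open convex cones on which that value is linear. These are the *linearity cones*. We solve the inverse problem for three variables and compact feasible sets with nonempty interior: we determine, up to homeomorphism, which partitions occur.

The closest earlier result is Steinitz's theorem [16], which answers the question for finitely many constraints. For non-polyhedral convex bodies, Collier characterized the subsets of compact zero-dimensional metric spaces that can be realized as sets of extreme points [3], and obtained necessary conditions on the facial partition [4]. The possible lists of dimensions of faces are determined in [14] and [15]. We know of no earlier characterization of the whole facial partition of a general three-dimensional convex body.

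We consider, for $z\in\mathbb R^3$, the problems

$$P(z):\ \text{Inf } z'x\ \text{ s.t. } a_t'x\ge b_t,\ t\in T,\qquad\quad D(z):\ \text{Sup}\sum_{t\in T}\lambda_tb_t\ \text{ s.t. }\sum_{t\in T}\lambda_ta_t=z,\ \lambda\in\mathbb R^{(T)}_+,$$

where $\mathbb R_+^{(T)}$ consists of the nonnegative functions with finite support. We write $F$ for the primal feasible set and $v^P(z)$ for the optimal value. The union of the supports of the optimal solutions of $D(z)$ is denoted by $\overline N(z)$; it is the dual part of the maximal partition of [6].

Let $F$ be a convex body, i.e., compact with nonempty interior. A translation of $F$ does not change the linearity cones, so we may assume $0\in\operatorname{int}F$. Then $-v^P$ is the gauge of the convex body

$$K=\{z\mid z'x\ge-1\text{ for all }x\in F\}. \tag{1}$$

Hence the linearity cones are the cones over the relative interiors of the proper faces of $K$, exposed or not [13, Theorem 18.2].

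Let $S$ be the unit sphere of $\mathbb R^3$, with distance $d$, and let $B$ be the closed unit ball. Limits of compact sets are Hausdorff limits. A *cell partition* is a partition of $S$ into sets $e$, called *cells*, such that $(\operatorname{cl}e,e)$ is homeomorphic to the pair formed by a closed ball of dimension 0, 1 or 2 and its relative interior. The closures of the cells are called *faces*. There may be uncountably many of them. Consider the following conditions.

- **(C1)** Every face is a union of cells.
- **(C2)** The intersection of two faces is empty or a face.
- **(C3)** Every limit of a sequence of pairwise distinct faces is contained in a face of dimension at most one.
- **(C4)** For each $\varepsilon>0$ there is $\delta>0$ such that, in every face, two distinct points at distance less than $\delta$ are joined by an arc of that face of diameter less than $\varepsilon$.

**Theorem 1** *For a cell partition $\mathcal P$ of $S$ the following statements are equivalent:*

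(i) *$\mathcal P$ satisfies (C1)–(C4).*

(ii) *There are a convex body $K\subset\mathbb R^3$ and a homeomorphism $h:S\to\partial K$ that maps the cells onto the relative interiors of the proper faces of $K$.*

(iii) *A homeomorphism of $S$ maps the cells onto the traces on $S$ of the linearity cones of an LSIP problem in $\mathbb R^3$ whose feasible set is a convex body.*

*In that case the problem in (iii) can be chosen with $T=S$, $a$ continuous and $b\equiv-1$, and so that $\overline N(a_p)$ is the closure of the cell of $p$ for every $p\in S$.*

For finite partitions (C3) and (C4) are automatic, and the equivalence of (i) and (ii) is Steinitz's theorem. In general we obtain $K$ as a limit of polytopes. The difficulty is that, in a limit, an edge may shrink to a point, and a point or an edge may grow into a larger face. This has to be prevented for uncountably many cells at once.

The proof uses several known ideas. The polytopes come from Tutte's harmonic embeddings [18] and Lovász's matrix form of Steinitz's theorem [12]. Prescribing one coordinate of a harmonic embedding by means of a flow is due to Chrobak, Goodrich and Tamassia [2]. The paths of Section 3 are topological counterparts of the paths in the one-skeleton studied by Larman and Rogers [10]. Lemma 6 combines an insertion argument in the style of Urysohn and Edwards [5] with Lebesgue's removal of local extrema.

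We use the Jordan–Schoenflies theorem freely, together with the following facts.

- The image of a path contains an arc between its ends, if they are distinct. A locally connected continuum separating two points of $S$ contains a Jordan curve separating them [9].
- If $st$ is an edge of a 2-connected graph, the vertices can be numbered, with $s$ first and $t$ last, so that every other vertex has a lower and a higher neighbor [11]. If the graph is plane, each region is then bounded by two monotone paths [17].
- A subdivision of a 3-connected graph remains one when we add a path between two points not on a common subdivided edge, or a tripod attached to three branch points [1]. Its plane embedding, if any, is combinatorially unique.

Sections 2 and 3 construct paths that respect the partition. Section 4 constructs functions that will serve as coordinates, and Section 5 constructs finite graphs adapted to them. Section 6 realizes these graphs by polytopes. Section 7 proves Theorem 1, and Section 8 discusses its scope.

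## 2 Leaves and plates

In Sections 2–6 we fix a cell partition satisfying (C1)–(C4). Faces of dimension one and two are called *leaves* and *plates*. The 2-cells are open, and we denote the complement of their union by $\Sigma$. By (C1), a face that meets a cell contains its closure.

Two points $u,v\in\Sigma$ are *aligned* if they lie in a common face of dimension at most one. The possibly degenerate arc between them in that face is unique by (C2), and we denote it by $[u,v]$.

**Lemma 1** *If $u_j,v_j$ are aligned and converge to $u,v$, then $u,v$ are aligned and $[u_j,v_j]\to[u,v]$.*

**Proof:** It suffices to treat subsequences along which the arcs converge and their faces are all equal, a trivial case, or pairwise distinct. By (C3) the limit is a continuum in a face of dimension at most one, so it contains $[u,v]$. Suppose it contains a further point $z$, say with $v\in[u,z]$. There are $w_j\in[u_j,v_j]$ tending to $z$ and $y_j\in[u_j,w_j]$ tending to $v$. The arcs $[y_j,v_j]$ contain $w_j$, but their diameters tend to zero by (C4), a contradiction. □

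A set is *leaf-convex* if it contains $[u,v]$ for every aligned pair of its points, and *leaf-concave* if its complement is leaf-convex. A *stem* of a point $p$ of a 1-cell is an arc $[a,p]$, where $a$ is an end of the leaf. The only stem of any other point $p$ is $\{p\}$. A set is leaf-concave exactly when it contains a stem of each of its points. Thus unions of leaf-concave sets, components of open leaf-concave sets, and closed unions of cells are leaf-concave.

For closed $X$, let $\operatorname{hull}X$ be the union of $X$ and all arcs $[u,v]$ with $u,v\in X$. This set is leaf-convex, because each added point lies on only one leaf. It is closed by Lemma 1.

**Lemma 2** (i) *A closed leaf-concave set has arbitrarily small open leaf-concave neighborhoods.*

(ii) *Two disjoint closed leaf-concave sets have disjoint open leaf-convex neighborhoods.*

**Proof:** (i) Given an open neighborhood $O$, take $S\setminus\operatorname{hull}(S\setminus O)$.

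(ii) The hull of one of the sets adds points to a leaf only if that set contains both ends, and then the other set misses the leaf. So the two hulls have disjoint open neighborhoods. By Lemma 1, the hulls of small closed neighborhoods of a closed leaf-convex set lie in any given neighborhood of it. Inside each of the two open sets we can therefore replace, infinitely often, the current set by the hull of a closed neighborhood of it. The two increasing unions are as required. □

**Lemma 3** *Let $A$ be a stem of a point of $\Sigma$, and let $O\supset A$ be open. There is a neighborhood $O'\subset O$ of $A$ such that, for every plate $E$, any two points of $\partial E\cap O'$ are joined in $\partial E\cap O$.*

**Proof:** Otherwise there are plates $E_j$ and points $u_j,w_j,v_j,w_j'$ in this cyclic order on $\partial E_j$, with $u_j,v_j$ approaching $A$ and $w_j,w_j'\notin O$. No plate occurs infinitely often, since $A\cap\partial E$ is connected. By (C3) we may assume that the $E_j$ converge to a subset of a leaf.

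This leaf meets $A$ in an end or in an arc containing an end. Choose two points $z_1,z_2$ of the leaf just beyond $A$, with $z_1$ between $A$ and $z_2$. The arc from $u_j$ to $w_j$ passes near $z_1$ and later near $z_2$, and so does the arc from $v_j$ to $w_j'$. By (C4), the two points near $z_1$ and the two points near $z_2$ are joined in $E_j$ by disjoint short arcs. This is impossible, since the two pairs interlace on $\partial E_j$. □

## 3 Cable paths

A path $\gamma$ is *admissible* if $\gamma^{-1}(e)$ is open for every 1-cell $e$. Thus it can enter or leave a 1-cell only through the ends. A *cable path* is an admissible path in $\Sigma$. Every 1-cell meets the image of a cable path in a relatively open set, so every path in that image is again a cable path. A *cap* is a connected open leaf-concave set.

**Lemma 4** *Any two points of a cap $N$ are joined by an admissible path in $N$.*

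**Proof:** Fix $\delta>0$. A *link* is an arc $[u,v]\subset N$, or a cap of diameter less than $\delta$ whose closure lies in $N$. Two points are equivalent if they are joined by a finite chain of links in which consecutive links meet. We first show that there is only one class. It suffices to prove that each $p\in N$ lies in the interior $W$ of its class. If $p$ lies in no 1-cell, this follows from Lemma 2(i).

Otherwise take a stem $[a,p]\subset N$. Then $a\in W$. Suppose that $[a,p]\not\subset W$, and let $z$ be its first point outside $W$. Choose $r<\delta/2$ so that the closed ball of radius $2r$ about $z$ lies in $N$. Let $Z$ be the set of points $y$ lying on an arc $[u,v]$ with $d(u,y),d(v,y)\ge r$. It is closed by Lemma 1. A point $y\notin Z$ with $d(y,z)<r$ lies in an open link, namely a component of the complement of $\operatorname{hull}\{q\mid d(q,y)\ge r\}$.

Choose coordinates in which a neighborhood of $z$ of diameter less than $r$ is the square $[-1,1]^2$, with $z$ the origin, the leaf the horizontal axis, and $a$ to the left. The negative half of this axis lies in $W$. Put $R=(-\frac12,\frac12)\times(-\sigma,\sigma)$. For $y\in Z\cap R$, let $c(y)$ be the component containing $y$ of the part of its leaf in the open square. By Lemma 1, as $y$ approaches the axis, $c(y)$ joins the left and right sides and converges to the axis. So for small $\sigma$ every $c(y)$ meets $W$ and belongs to the class of $p$. Distinct arcs $c(y)$ are disjoint.

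There are points $y_j\to z$ outside the class of $p$. They are not in $Z$. The component $Y_j$ of $R\setminus Z$ containing $y_j$ lies in one class, so it misses $W$ and every $c(y)$. Its boundary in $R$ meets at most two of the arcs $c(y)$, because among any three of them one separates the other two.

Moving left from $y_j$ toward abscissa $-1/4$, we meet that boundary at a point $z_j$. For large $j$, a subarc of $c(z_j)$ contained in $R$ joins $z_j$ to $W$. The points of this subarc that lie in $\operatorname{cl}Y_j$ form a closed subset of it. They also form an open subset. Indeed, near such a point the boundary of $Y_j$ lies in $c(z_j)$, so $Y_j$ contains one local side of that arc. Hence $Y_j$ meets $W$, a contradiction.

Now join the two given points by a chain with $\delta=1$, and assign consecutive parameter intervals to its links. Traverse the links that are arcs. In each link that is a cap, join the entry and exit points by a chain with $\delta=1/2$, and continue in this way. The nested closures determine a continuous path $\gamma$ in $N$. Suppose $\gamma(t)$ lies in a 1-cell $e$. Every cap containing it contains an end of $e$, so it cannot be arbitrarily small. At some stage, therefore, all the intervals containing $t$ correspond to subarcs of $\operatorname{cl}e$. Thus $\gamma$ is admissible. □

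For $u,v\in\Sigma$, put $X(u,v)=[u,v]$ if they are aligned and $X(u,v)=\{u,v\}$ otherwise.

**Proposition 1** (i) *Let $O$ be an open set containing a stem of $p\in\Sigma$. Every point of $\Sigma$ close enough to $p$ is joined to $p$ by a cable path in $O$.*

(ii) *Any two points of $\Sigma\setminus X(u,v)$ are joined by a cable path avoiding $X(u,v)$.*

(iii) *Two non-aligned points of $\Sigma$ are separated by a Jordan curve that is either a cable path or the union of a cable arc between 0-cells and a chord through a 2-cell.*

**Proof:** Let $\gamma$ be an admissible path in an open set $O$, with ends in $\Sigma$. Each maximal excursion of $\gamma$ into a 2-cell begins and ends at 0-cells. Suppose that these two points are always joined in $O$ along the boundary of the plate. Replace each excursion by such a boundary arc, taking the one of smaller diameter if there is a choice. Excursions accumulate only at parameters mapped to 0-cells, and there the new arcs shrink by Lemma 3. The result is therefore continuous, and it is a cable path.

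(i) Apply this to the paths of Lemma 4 in a cap that contains the stem and lies in the set $O'$ of Lemma 3.

(ii) Let $X=X(u,v)$. If $u,v$ lie on a common plate but are not aligned, add to $X$ a chord joining them through its 2-cell. Then $O=S\setminus X$ is a cap, and the condition on excursions holds by (C2).

(iii) If $u,v$ lie on a plate $E$, each component of $\partial E\setminus\{u,v\}$ contains a 0-cell. Join these 0-cells by a cable arc avoiding $u,v$, and by a chord of $E$. A chord from $u$ to $v$ can be chosen to cross the resulting curve exactly once.

If $u,v$ have no common face, every point of $O=S\setminus\{u,v\}$ has a stem in $O$. So it lies in a cap contained in an open disc of $O$. By Lemma 4, an essential loop of $O$ is homotopic to an admissible one. Replacing its excursions does not change its class, because a plate minus at most one boundary point is simply connected. The image of the resulting cable loop separates $u$ from $v$, and so contains the required curve. □

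A *graph* will mean a finite topological graph in $\Sigma$ that is a union of cells and in which each of its 1-cells is open. Its branch points are 0-cells, and its *edges* are the arcs between consecutive branch points. It is *polyhedral* if it is a subdivision of a simple 3-connected graph. The *pieces* of a 2-connected graph are the closures of its complementary regions. Each piece $\Theta$ is a closed disc and a union of cells, and we write $\Sigma_\Theta=\Sigma\cap\Theta$.

**Lemma 5** (i) *Let $H$ be a graph, and let $J$ be a cable arc between 0-cells or a cable Jordan curve. By adding finitely many subarcs of $J$ to $H$, we can obtain a graph containing a path that covers the added subarcs, has the same ends as $J$ (or is closed), and is uniformly as close to $J$ as we wish.*

(ii) *Every graph is contained in a 2-connected graph.*

(iii) *Some graph is a subdivision of $K_4$.*

**Proof:** (i) The components of $J\setminus H$ end at 0-cells, and only finitely many exceed any given diameter. Add the large ones and those containing an end of $J$. Replace each of the others by a short arc of $H$ with the same ends.

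(ii) By Proposition 1(ii), we can add arcs joining different components, and then arcs bypassing cut points. Each addition lowers the number of components or of blocks.

(iii) $\Sigma$ is not a Jordan curve, by (C2). So some 2-connected graph contains three internally disjoint arcs between two points $u,v$. At most one of them is a leaf. By Proposition 1(ii), we can add an arc joining the interiors of two of them. □

We refer to the operation in (i) as *inserting* $J$.

## 4 Heights

Let $\Theta$ be a piece. An *exit path* of $p\in\Sigma_\Theta$ is a cable path in $\Theta$ from $p$ to $\partial\Theta$. A *height* on $\Theta$ is a continuous function $\xi:\Sigma_\Theta\to\mathbb R$, weakly monotone on each leaf in $\Theta$, with the following property: for all $p$ and $\tau>0$, there is an exit path of $p$ on which $\xi>\xi(p)-\tau$, and one on which $\xi<\xi(p)+\tau$. A height attains its extreme values on $\partial\Theta$, and it restricts to a height on every smaller piece.

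**Lemma 6** *Let $f\le g$ be bounded functions on $\Sigma_\Theta$, equal on $\partial\Theta$, such that all the sets $\{f\ge t\}$ and $\{g\le t\}$ are closed and leaf-concave. There is a height $\xi$, equal to $f$ on $\partial\Theta$, such that $\xi(p)\ge t$ whenever $f\ge t$ on some exit path of $p$, and $\xi(p)\le t$ whenever $g\le t$ on some exit path of $p$.*

**Proof:** Enumerate the intervals $I=[s,t]$ with rational ends $s<t$, and write $I<J$ if $\max I<\min J$. We choose disjoint sets $U_I\supset\{g\le s\}$ and $V_I\supset\{f\ge t\}$, traces on $\Sigma_\Theta$ of open leaf-convex sets, with $V_I\cup U_J=\Sigma_\Theta$ whenever $I<J$. At the step for $I$, we apply Lemma 2(ii) to

$$\{g\le s\}\cup\bigcup_{J<I}(\Sigma_\Theta\setminus V_J)\qquad\text{and}\qquad\{f\ge t\}\cup\bigcup_{J>I}(\Sigma_\Theta\setminus U_J),$$

where $J$ ranges over the intervals already treated. These sets are disjoint by induction. The function

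$$\xi_0(p)=\inf\{\max I\mid p\in U_I\}=\sup\{\min I\mid p\in V_I\}$$

lies between $f$ and $g$. Its strict sublevel and superlevel sets are directed unions of the $U_I$ and of the $V_I$. So it is continuous and monotone on leaves.

Let $\xi_1(p)$ be the infimum, over the exit paths of $p$, of the maximum of $\xi_0$ on the path. On a leaf with lower end $a$ we have $\xi_1=\max\{\xi_0,\xi_1(a)\}$, which is monotone. Given $t>\xi_0(p)$, apply Proposition 1(i) to $O=S\setminus\{\xi_0\ge t\}$, stopping paths when they reach $\partial\Theta$. This gives $\max\{\xi_1(q),t\}=\max\{\xi_1(p),t\}$ for $q$ near $p$. Since $\xi_1\ge\xi_0$, the function $\xi_1$ is continuous. By its definition, $p$ has an exit path in $\{\xi_1<t\}$ whenever $\xi_1(p)<t$.

Let $\xi(p)$ be the supremum, over the exit paths of $p$, of the minimum of $\xi_1$. By symmetry, $\xi$ is continuous and monotone on leaves, and it has the first kind of exit paths required of a height. For the second kind, let $\xi(p)<s<t$. Follow any exit path of $p$ to its first point with $\xi_1\le s$. Up to that point $\xi\le s$, since otherwise $\xi(p)>s$. Continue along an exit path on which $\xi\le\xi_1<t$. Thus $\xi$ is a height. The stated bounds follow from $f\le\xi_0\le g$ and the two definitions. □

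Let $\beta$ be continuous on $\partial\Theta$ and monotone on its leaves. Taking $f,g$ constant off $\partial\Theta$, we see that $\beta$ extends to a height. Taking them equal to $\xi\mp\tau$ off $\partial\Theta$, we get:

$$\text{if $\xi$ is a height and $|\beta-\xi|\le\tau$ on $\partial\Theta$, then $\beta$ extends to a height within $\tau$ of $\xi$.} \tag{2}$$

Given a height $\zeta$, a *$\zeta$-pair* in $\Theta$ is an aligned pair $(p,p')$ with $[p,p']\subset\Theta$, $\zeta(p)\le-1$ and $\zeta(p')\ge1$. These pairs form a compact set. A function *ties* the pair if it takes the same value at both points.

**Lemma 7** *Let $\xi,\zeta$ be heights on $\Theta$, with $\xi$ injective on each leaf of $\partial\Theta$, and let $\varepsilon>0$. There are heights arbitrarily close to $\xi$, with the same boundary values, that tie $\zeta$-pairs only on leaves where $\xi$ has oscillation less than $\varepsilon$.*

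**Proof:** All changes together will be smaller than $\varepsilon/12$, so pairs with $|\xi(p)-\xi(p')|\ge\varepsilon/3$ stay untied. Any other pair on a leaf of oscillation at least $\varepsilon$ belongs to one of four compact classes. The first consists of the pairs for which some $z$ satisfies $p'\in[p,z]$ and $\xi(z)\ge\xi(p')+\varepsilon/3$. The others arise by exchanging $p,p'$ and by changing the sign of $\xi$. We untie the classes in turn, keeping each change too small to undo the previous ones. By symmetry it suffices to treat the first class, with $\xi$ now the current height and the margin reduced to $\varepsilon/6$.

In this class $\xi(p')\ge\xi(p)$. Choose $\gamma>0$ smaller than $\xi(p')-\xi(p)$ for all its pairs on boundary leaves. Let $\Omega$ be the compact set of its pairs with difference at most $\gamma$. For a small $\lambda<\min\{\gamma,\varepsilon/12\}$, put

$$f(z)=\max\Big(\{\xi(z)\}\cup\{\xi(p')+\lambda\mid (p,p')\in\Omega,\ p'\in[p,z]\}\Big).$$

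This function is upper semicontinuous by Lemma 1, is monotone on leaves, and satisfies $\xi\le f\le\xi+\lambda$. It equals $\xi$ at 0-cells, on $\partial\Theta$, and where $\zeta<1$.

Let $p_0$ be the first member of a pair in $\Omega$, and put $c=\xi(p_0)+\lambda/4$. Go from $p_0$ to the lower end of the leaf of that pair, and continue to $\partial\Theta$ along a cable arc in $\{\xi<c\}$. This arc is a union of cells, so $f<c$ on the whole path. The image of the path is leaf-concave. By Lemma 2(ii), it has a closed leaf-concave neighborhood $C$ in $\Sigma_\Theta$ on which $f<c$. By Proposition 1(i), every $p$ near $p_0$ has an exit path in $C$ and satisfies $c<\xi(p)+\lambda/2$. Finitely many such $(C_i,c_i)$ serve all first members.

Let $g=\xi$ on $\partial\Theta$. Elsewhere, let $g(z)$ be the minimum of $\xi(z)+\lambda$ and those $c_i$ with $z\in C_i$. Lemma 6 gives a height $\xi'$ with $\xi\le\xi'\le\xi+\lambda$. For $(p,p')\in\Omega$ we have $\xi'(p)\le\xi(p)+\lambda/2$. An exit path that first goes from $p'$ to the upper end of its leaf gives $\xi'(p')\ge\xi(p')+\lambda$. The remaining pairs of the class stay untied because $\lambda<\gamma$. □

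## 5 Finite subgraphs

Suppose that a piece $\Theta$ contains a plate $E$ and that $\partial E\cap\partial\Theta$ has at least two points. Each component of $\partial E\setminus\partial\Theta$ cuts off a closed disc on the side away from $E$. We call it a *pocket*, and its intersection with $\partial\Theta$ its *base*. The piece is the union of $E$ and the pockets, and only finitely many pockets exceed any given diameter. Each component of $\Sigma\cap\operatorname{int}\Theta$ lies in one pocket.

Such a piece is *$\eta$-filled* if all its pockets have diameter less than $\eta$. A set is *$\eta$-thin* if it lies within $\eta$ of a face of dimension at most one. A 2-connected graph is *$\eta$-fine* if each piece is $\eta$-thin or $\eta$-filled. A subpiece of a filled piece either contains the plate and is filled, or lies in a pocket. Hence fineness passes to larger 2-connected graphs.

**Lemma 8** *Every graph is contained in an $\eta$-fine graph, for every $\eta>0$.*

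**Proof:** A continuum whose points are pairwise aligned lies in a face of dimension at most one. This is clear if it meets a 1-cell. Otherwise it has fewer than five points, since $K_5$ is not planar, and so it is a point. By compactness there is $\eta'>0$ such that a continuum is $\eta$-thin if all its pairs of points are at distance less than $\eta'$ from aligned pairs.

The remaining pairs $(u,v)$ form a compact set $\Omega$. If $u$ or $v$ lies in a 2-cell, every piece containing a nearby pair contains the corresponding plate. Otherwise take the curve of Proposition 1(iii), which separates neighborhoods of $u$ and $v$. Once its cable part has been inserted closely enough, a piece meeting both neighborhoods must meet the chord, if there is one, and so contain its plate.

A finite cover of $\Omega$ thus yields a 2-connected graph whose pieces are $\eta$-thin unless they contain one of finitely many plates. Insert the boundaries of these plates and restore 2-connectivity. Finally, add the arcs of their boundaries that cut off pockets of diameter at least $\eta$. □

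Let $\xi$ be a height on $\Theta$, and let $H\supset\partial\Theta$ be a 2-connected graph. We say that $H$ is *$\tau$-graded* on $\Theta$ if every $p\in H\cap\Theta$ has an exit path in $H$ on which $\xi\ge\xi(p)-\tau$, and one on which $\xi\le\xi(p)+\tau$.

**Lemma 9** *For each $\tau>0$, $H$ can be enlarged inside $\Theta$ to a 2-connected graph that is $\tau$-graded on $\Theta$.*

**Proof:** Put $\sigma=\tau/6$. Cut $H\cap\Theta$ at finitely many 0-cells into leaves and arcs on which $\xi$ has oscillation less than $\sigma$.

From each of these 0-cells $p$, follow a cable arc toward $\partial\Theta$ in $\{\xi>\xi(p)-\sigma\}$. Stop on reaching $\partial\Theta$ or the level $\xi(p)+\sigma$. If this happens in a 1-cell, continue upward to its end. Repeating from the new 0-cell, we reach $\partial\Theta$ in finitely many steps. Along this route $\xi$ never falls by $2\sigma$ below an earlier value. Construct a descending route in the same way. Insert all these arcs in $H\cap\Theta$, so closely that the bound $3\sigma$ holds.

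An old point reaches a starting 0-cell with error at most $\sigma$, in either direction, and then uses its routes. A point of an ascending route ascends along that route. It descends by going back to the start and taking the descending route, with error at most $6\sigma$. Descending routes are symmetric. Finally, keep only the block containing $H$. Paths between points of that block can be shortened to stay in it. □

A function on a Jordan curve is *unimodal* if it is injective on each of the two arcs between a minimum point and a maximum point.

**Lemma 10** *Let $H$ be $\tau$-graded on $\Theta$. There are a subdivision of $H\cap\Theta$ into small arcs, on each of which $\xi$ has oscillation less than $\tau$, and a continuous function $x$ on $H\cap\Theta$ with $|x-\xi|\le3\tau$, injective on each small arc and without local extrema off $\partial\Theta$. If $\xi$ is unimodal on $\partial\Theta$, then $x$ can be chosen unimodal there, with the same extreme points. It is then unimodal on the boundary of every piece of $H$ in $\Theta$.*

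**Proof:** Subdivide to a simple graph as stated, making the boundary extreme points vertices. For a vertex $p$, consider its exit paths in $H$. Let $f(p)$ be the largest minimum, and $g(p)$ the smallest maximum, of the vertex values of $\xi$ on such a path. Then $\xi-\tau\le f\le\xi\le g\le\xi+\tau$, and $f=g$ on $\partial\Theta$.

Minimize the sum of $(x_i-x_j)^2$ over adjacent vertices, subject to $f\le x\le g$. Let $Z$ be a maximal connected set of vertices on which $x$ is constant, and suppose that it misses $\partial\Theta$. If $Z$ had no higher neighbor, minimality would force $x(p)=f(p)$ at some $p\in Z$. But $x\ge f\ge f(p)$ on an optimal exit path of $p$, and that path leaves $Z$. So $Z$ has a higher neighbor, and likewise a lower one.

For an arbitrary such $Z$, add two adjacent vertices $s,t$. Join $s$ to the vertices of $Z$ with a lower neighbor, join $t$ to those with a higher neighbor, and join both to those on $\partial\Theta$. The resulting graph is 2-connected because $H\cap\Theta$ is. Add to $x$ a tiny multiple of an $st$-numbering on each $Z$, and interpolate along the small arcs. Unimodality on $\partial\Theta$ is preserved, and the last assertion is the cited property of plane $st$-numbered graphs. □

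We call $x$ a *grading*.

**Proposition 2** *Let $H$ be a 2-connected graph containing a polyhedral graph $G$, and let a height be given on each piece of $H$. For every $\tau>0$ there is a polyhedral graph $G'\supset H$ that is $\tau$-graded on every piece of $H$.*

**Proof:** We first find a graph $H^+\supset H$ with the following property.

$(*)$ For all $u,v$, the components of $H\setminus\{u,v\}$ lie in one component of $H^+\setminus\{u,v\}$, except possibly one open arc from $u$ to $v$ without branch points of $H$.

Only $u,v\in H$ need attention. Given $u_0,v_0\in H$, join all the components of $H\setminus X(u_0,v_0)$ by cable arcs between 0-cells that avoid $X(u_0,v_0)$. Let $Y$ be a small closed neighborhood of $H\cap X(u_0,v_0)$ in $H$, obtained by attaching short arcs to it. It is a forest and misses the cable arcs. After these have been inserted, $H\setminus Y$ is connected through the complement of $Y$.

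Let $u,v$ be near $u_0,v_0$. The closure of a component of $H\setminus\{u,v\}$ contained in $Y$ is a tree whose ends can only be $u$ and $v$. So that component is the open arc between them in $Y$, and it has no branch points. Thus $(*)$ holds near $(u_0,v_0)$, and compactness of $H\times H$ gives $H^+$.

Property $(*)$ survives enlargement. So we may assume that $H^+$ is 2-connected and $(\tau/6)$-graded on every piece of $H$, and we fix a grading on each.

Let $G^*$ be a maximal polyhedral subgraph of $H^+$ containing $G$. Each component of $H^+\setminus G^*$ is attached within a single edge of $G^*$. Otherwise it would have two attachments on no common edge, or three attachments at branch points, and we could add a path or a tripod. For an edge of $G^*$ with ends $u,v$, let $R$ be its union with the components attached to it. The set $\{u,v\}$ separates $R\setminus\{u,v\}$ from the rest of $H^+$, which contains a branch point of $G$. By $(*)$, the part of $H$ in $R\setminus\{u,v\}$ is an open arc from $u$ to $v$ or is empty.

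In the first case replace $R$ by the closure of that arc. In the second case each component of $R\setminus\{u,v\}$ lies in the interior of a piece of $H$. The grading has no local extremum on it, so its values there lie strictly between those at $u$ and $v$. Replace $R$ by a monotone arc from $u$ to $v$ in one of these components.

The resulting graph $G'$ is homeomorphic to $G^*$ and contains $H$. No local extremum of a grading has been created off $H$. Hence every point has monotone exit paths, and $G'$ is $\tau$-graded. □

If heights are given on the pieces of $G$, we can apply Lemma 9 first and then Proposition 2 to the restricted heights. Concatenating exit paths gives:

$$\text{every graph containing $G$ lies in a polyhedral graph that is $\tau$-graded on all pieces of $G$.} \tag{3}$$

## 6 Perturbing polytopes

A *state* consists of the following data:

- a polyhedral graph $G$, a polytope $Q\subset\mathbb R^3$ with $0\in\operatorname{int}Q$, and a homeomorphism $h$ of $G$ onto the one-skeleton of $Q$;
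- for each piece $\Phi$, a linear form $\ell_\Phi$ that is nonconstant on every side of the corresponding facet $\hat\Phi$, and a height $\xi_\Phi$ equal to $\ell_\Phi\circ h$ on $\partial\Phi$.

For $p\in\Sigma_\Phi$, define the *fiber*

$$\Gamma_\Phi(p)=\{z\in\hat\Phi\mid\ell_\Phi(z)=\xi_\Phi(p)\}.$$

It is a segment or a point, and it is a Lipschitz function of $\xi_\Phi(p)$. Put $C(p)=\{h(p)\}$ if $p\in G$. Otherwise put $C(p)=\operatorname{conv}h(G\cap\operatorname{cl}Y)$, where $Y$ is the component of $p$ in $\Sigma\setminus G$. The exit paths of $p$ show that $\Gamma_\Phi(p)\cap C(p)\ne\emptyset$. These two sets will confine the final position of $p$.

A state with data $G'\supset G$, $Q'$, $h'$ is a *$\delta$-refinement* of the given state if:

- **(R1)** the Hausdorff distance between $Q$ and $Q'$ is at most $\delta$;
- **(R2)** $\Gamma_\Psi(p)\subset\Gamma_\Phi(p)+\delta B$ for each piece $\Psi\subset\Phi$ of $G'$ and each $p\in\Sigma_\Psi$;
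- **(R3)** $C'(p)\subset C(p)+\delta B$ for all $p\in\Sigma$.

The tolerances add under successive refinements.

Let $G'\supset G$ be polyhedral. Subdivide it, and give positive weights to the small arcs not in $G$. The *harmonic map* $y:G'\to\partial Q$ equals $h$ on $G$, places each vertex off $G$ at the weighted mean of its neighbors, and maps each new small arc monotonically onto a segment or a point. By the maximum principle, $y(p)\in C(p)$.

**Lemma 11** *There are polytopes $Q'$ arbitrarily close to $Q$, with homeomorphisms $h'$ of $G'$ onto their one-skeletons that are arbitrarily close to $y$.*

**Proof:** Let $y_i$ be the vertices of $Q$, and let $n_\Phi'z=1$ on $\hat\Phi$. For the pieces $\Phi_1,\Phi_2$ on the left and right of an edge $ij$, with a suitable orientation of $S$,

$$n_{\Phi_1}-n_{\Phi_2}=w_{ij}\,y_i\times y_j,\qquad w_{ij}>0. \tag{4}$$

We use two results of Lovász [12]; see also [8].

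- **(L1)** There is a symmetric matrix $M$, with entries $-w_{ij}$ on edges and zero elsewhere off the diagonal, such that $\sum_jM_{ij}y_j=0$. It has corank 3 and exactly one negative eigenvalue.
- **(L2)** Suppose that a symmetric matrix has this sign pattern for a 3-connected planar graph, corank 3, and exactly one negative eigenvalue. Let $y_i$ be the rows of a basis matrix of its kernel. Suppose that no nonzero quadratic form vanishes on $\operatorname{span}\{y_i,y_j\}$ for all edges $ij$. Then positive multiples of the $y_i$ are the vertices of a polytope with that graph and with $0$ in its interior.

The last hypothesis is the strong Arnold property. It holds as soon as the edges span three distinct planes.

Suppress the vertices of degree two in $G'$ by the series rule for weights. Write $M$ as the Laplacian with weights $w$ plus a diagonal matrix $D$. If the new branch points divide an edge $ij$ of $Q$ into fractions $t_1,\dots,t_m$, give these parts the weights $w_{ij}/t_1,\dots,w_{ij}/t_m$. Multiply the weights of the new edges by $\varepsilon$. Let $M_\varepsilon(w,D)$ be the resulting Laplacian plus $D$, where $D$ acts on the old vertices.

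Its block on the new vertices is positive definite. Eliminating the vertices off $G$ contributes $\varepsilon$ times a fixed matrix. The block of the remaining new vertices is then invertible even at $\varepsilon=0$. So the Schur complement on the old vertices is smooth in $(\varepsilon,w,D)$ up to $\varepsilon=0$, where it is the old Laplacian plus $D$.

Variations of $(w,D)$ produce every quadratic form on $\ker M$. Indeed, an annihilating form would vanish on all the planes spanned by edges of $Q$. The family is thus transversal to the manifold of symmetric matrices of corank 3. By the implicit function theorem, for small $\varepsilon$ we can adjust $(w,D)$ by $o(1)$ so that the Schur complement has corank 3 and one negative eigenvalue. The same is then true of $M_\varepsilon$. A suitable basis of its kernel has rows $y_i^\varepsilon\to y(i)$. By (L2), these vectors span a complete fan with graph $G'$.

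Define vectors $n^\varepsilon_\Psi$ by (4), with the new weights and vectors. This is consistent because $M_\varepsilon y^\varepsilon=0$. The jumps across new edges tend to zero, and those across parts of old edges tend to the old jumps. We can therefore normalize so that $n^\varepsilon_\Psi\to n_\Phi$ for $\Psi\subset\Phi$.

These vectors define a continuous piecewise linear function $\sigma_\varepsilon$ on the fan. By (4), it is strictly convex across every wall or strictly concave across every wall. The second case is impossible for small $\varepsilon$, since at an old vertex $\sigma_\varepsilon(y_i^\varepsilon)\to1>\min_\Phi n_\Phi'y_i$. Hence $\sigma_\varepsilon$ is the maximum of its linear parts and converges to the gauge of $Q$. Take $Q'=\{\sigma_\varepsilon\le1\}$. Its vertices tend to the points $y(i)$, and its edges can be parametrized close to $y$. □

Suppose that $G'$ is $\tau$-graded on $\Phi$, with grading $x$. A *flow* is a positive function $\mu$ on the small arcs of $G'\cap\Phi$ not in $\partial\Phi$, directed by increasing $x$, that is conserved at all vertices off $\partial\Phi$. Flows exist, because each such arc lies on a monotone path with both ends on $\partial\Phi$. For a flow $\mu$ and a strictly increasing function $\theta$ on the vertex values of $x$, consider the weights

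$$w_{ij}=\frac{\mu_{ij}}{|\theta(x_i)-\theta(x_j)|}. \tag{5}$$

They make $\theta\circ x$ harmonic off $\partial\Phi$. If $\tau\le\rho/9$ and $|\theta(t)-t|\le\rho/9$, the maximum principle and Lemma 10 give

$$|\ell_\Phi\circ y-\xi_\Phi|\le 2\rho/9+7\tau\le\rho\quad\text{on }G'\cap\Phi. \tag{6}$$

**Lemma 12** *Given a state and $\delta>0$, all sufficiently small $\rho>0$ have the following property. For every harmonic map $y$ on a polyhedral $G'\supset G$, there is a state on $G'$, with $h'$ arbitrarily close to $y$, that satisfies (R1) and (R3). In every piece $\Phi$ where $|\ell_\Phi\circ y-\xi_\Phi|\le\rho$, it also satisfies (R2) and $|\xi_\Psi-\xi_\Phi|\le\delta$.*

**Proof:** Take $Q',h'$ from Lemma 11. Condition (R3) follows from $y(p)\in C(p)$. For $\Psi$ in a piece $\Phi$ of the stated kind, choose $\ell_\Psi$ close to $\ell_\Phi$ and nonconstant on the sides of $\hat\Psi$. By (2), $\ell_\Psi\circ h'$ extends to a height within $2\rho$ of $\xi_\Phi$. A point $z\in\Gamma_\Psi(p)$ is then close to $\hat\Phi$ and satisfies $|\ell_\Phi(z)-\xi_\Phi(p)|\le3\rho$. For small $\rho$ this gives (R2). On the other pieces choose any permissible forms and heights. □

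By (3) and (6), every graph containing $G$ therefore lies in the graph of a $\delta$-refinement whose heights are within $\delta$ of the old ones. We now use the freedom in (5) to reduce areas.

**Lemma 13** *For all $\delta,\eta>0$, every state has an $\eta$-fine $\delta$-refinement in which each piece $\Psi\subset\Phi$ is $\eta$-filled or satisfies $\operatorname{area}\hat\Psi\le\frac23\operatorname{area}\hat\Phi$.*

**Proof:** Take $\rho$ as in Lemma 12, so small that the part of any facet $\hat\Phi$ between two levels of $\ell_\Phi$ that differ by $3\rho$ has less than half its area. Let $G'$ be $\tau$-fine and $\tau$-graded on all pieces, with $\tau\le\min\{\eta,\rho/9\}$. The weights in different pieces can be chosen independently, so fix $\Phi$. The pairs $(\mu,\theta)$ with $|\theta(t)-t|\le\rho/9$ form a convex set $\mathcal W$. For $\Psi\subset\Phi$, let $A_\Psi$ be the area of $\operatorname{conv}y(\partial\Psi)$ divided by that of $\hat\Phi$. It is continuous on $\mathcal W$.

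*Claim: for small $\tau$, each $\tau$-thin $\Psi$ has $A_\Psi\le1/2$ somewhere on $\mathcal W$.*

Suppose not, and take counterexamples $\Psi_j$ with $\tau_j\to0$. We may assume that $\partial\Psi_j$ converges to a continuum $L$ in a face of dimension at most one. We may also assume that the contact sets $\partial\Psi_j\cap\partial\Phi$ converge to a set $L_0$, possibly empty. If $\xi_\Phi$ is constant on $L$, then (6) and the choice of $\rho$ give a contradiction.

Otherwise $L$ lies in a leaf $[a,b]\subset\Phi$, with $\xi_\Phi(a)<\xi_\Phi(b)$. If $L_0$ meets its 1-cell, that cell is open in $\partial\Phi$, and the whole leaf lies in $\partial\Psi_j$ for large $j$. Thus $L_0=[a,b]$ or $L_0\subset\{a,b\}$.

Let $l,r$ be the lowest and highest vertices of $\partial\Psi_j$. Attach monotone tails from $l$ downward and from $r$ upward, stopping at $\partial\Phi$. This gives two monotone paths, one along each side of $\Psi_j$. Add a large multiple of their unit flows to any flow. As the multiple tends to infinity, $y$ tends on these paths to the harmonic map of their union alone. Vertices of degree two off $\partial\Phi$ then lie on segments. So $\operatorname{conv}y(\partial\Psi_j)$ tends to the convex hull of the images of $l$, $r$ and the contact points.

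If $a\in L_0$, there is a contact vertex $c$ with $x(c)-x(l)\to0$. Choose $\theta$ almost constant between these two values. If $b\in L_0$, do the same at the top. These intervals are disjoint and short, and we let $\theta$ have slope one elsewhere.

If $l\notin\partial\Phi$, its image is a weighted mean of three points: the end of its tail and, on each side of $\Psi_j$, the next contact point or $r$. As the lower interval is collapsed, the weight of a contact point tends to infinity. The weights of the tail and of $r$ stay bounded. Hence $y(l)$ approaches the convex hull of the images of the contact points. The same holds for $r$ when $b\in L_0$.

Consequently $y(\partial\Psi_j)$ can be placed within $o(1)$ of the convex hull of $h(L_0)$, with $y(l)$ added if $a\notin L_0$ and $y(r)$ added if $b\notin L_0$. In every case this hull is a segment. This contradiction proves the claim.

By Lemma 11, the sets $\operatorname{conv}y(\partial\Psi)$ are limits of distinct facets, so their interiors in $\hat\Phi$ are disjoint. The open sets $\{A_\Psi>1/2\}$, for thin $\Psi$, are therefore pairwise disjoint. By the claim, none of them is all of $\mathcal W$. Since $\mathcal W$ is connected, they do not cover it. Choose weights outside their union and apply Lemma 12. □

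Fix a state $s$ and $\delta>0$. A piece $\Psi\subset\Phi$ of a later state is *narrow* if $\hat\Psi$ lies in the open $\delta$-neighborhood of $\Gamma_\Phi(p)$ for every $p\in\Sigma_\Psi$. We need three properties.

- **(N1)** On a narrow piece, (R2) relative to $s$ holds for every choice of $\ell_\Psi$ and $\xi_\Psi$. Its facet has width at most $2\delta$.
- **(N2)** Subpieces of narrow pieces are narrow in any further state that satisfies (R3) with a small enough tolerance. This follows by compactness.
- **(N3)** There is $\kappa\in(0,\delta)$ such that, in every $\kappa$-refinement of $s$, each piece on which $\xi_\Phi$ has oscillation less than $\kappa$ is narrow. This follows from (R2) on $\partial\Psi$ and the Lipschitz dependence of the fibers.

The next two propositions prevent cells from growing and from shrinking, respectively.

**Proposition 3** *For all $\varepsilon,\delta>0$, every state has an $\varepsilon$-fine $\delta$-refinement in which each piece either has all fibers of diameter less than $\varepsilon$, or is $\varepsilon$-filled with all bases having images of diameter less than $\varepsilon$.*

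**Proof:** We may assume $\delta<\varepsilon/3$. Take $\kappa$ from (N3), and $\eta\le\varepsilon$ so that the original heights oscillate by less than $\kappa$ on sets of diameter at most $\eta$. The following refinements will have a total tolerance $\delta_1$ much smaller than $\kappa$ and $\varepsilon\kappa$.

Apply Lemma 13 $m$ times. Each piece is then $\eta$-filled, or lies in a pocket of a filled ancestor, or has a facet of area $O((2/3)^m)$. In each filled piece, only finitely many bases have images of diameter at least $\varepsilon/2$. Add the arcs cutting off their pockets and refine once more. By (R3), the new pieces containing these plates are of the second required kind.

Every other piece $\Psi\subset\Phi$ has oscillation of $\xi_\Phi$ less than $\kappa$, or a facet of area $O((2/3)^m+\delta_1)$. In the first case it is narrow. By (N1), we can replace $\ell_\Psi$ by a form whose fibers are shorter than $\varepsilon$, and choose a corresponding height.

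In the remaining case $\ell_\Phi$ varies by at least $\kappa-O(\delta_1)$ on $\hat\Psi$, but only by $O(\delta_1)$ on each fiber, by (R2). A fiber of length at least $\varepsilon$ would force $\operatorname{area}\hat\Psi\ge c\varepsilon\kappa$, with $c>0$ depending only on the original state. This is impossible for large $m$ and small $\delta_1$. □

By Lemma 5(iii), we can fix an initial state $s_0$ whose polytope is a tetrahedron. A *test function* is a height $\zeta$ on a piece $\Phi_0$ of $s_0$ that is unimodal on $\partial\Phi_0$, with extreme points at branch points.

**Proposition 4** *Let $s$ be a state whose graph contains that of $s_0$, and let $\zeta$ be a test function on $\Phi_0$. For each $\delta>0$, there is a $\delta$-refinement in which no height $\xi_\Psi$, $\Psi\subset\Phi_0$, ties a $\zeta$-pair in $\Psi$.*

**Proof:** Take $\kappa$ from (N3). By Lemma 7, change the heights slightly so that they tie $\zeta$-pairs only on leaves where the original heights oscillate by less than $\kappa/2$. Then take an $\eta$-fine $\eta$-refinement whose heights are within $\eta$ of these.

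For small $\eta$, the original height oscillates by less than $\kappa$ on every piece with a tied pair. To see this, consider a sequence of such pieces with $\eta\to0$. The distance between the members of a $\zeta$-pair is bounded below. In a filled piece their leaf would therefore lie on the boundary, where there are no ties. So the pieces are thin. Along a subsequence they converge into the leaf of a limit pair, which is tied by the modified height. The assertion follows.

Fix such a refinement, and call its pieces with tied pairs *marked*. They are narrow by (N3).

By Lemma 9, enlarge its graph to a graph $H_1$ that is $\tau$-graded on $\Phi_0$ for $\zeta$. Inside the unmarked pieces, enlarge $H_1$ to a graph $H$ that is $\tau$-graded for their current heights. Apply Proposition 2 to $H$, using $\zeta$ inside marked pieces and the current heights elsewhere, and call the result $G'$. Use weights (5) in the unmarked pieces and arbitrary weights in the marked ones. For small $\tau$, Lemma 12 gives a state on $G'$ with no ties inside unmarked pieces, by compactness of the set of pairs. By (N2), the subpieces of marked pieces are narrow. We may therefore choose their forms and heights freely.

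Let $\Psi$ be such a subpiece containing a $\zeta$-pair. The union of $H_1$ with the part of $G'$ in marked pieces is $2\tau$-graded on $\Phi_0$ for $\zeta$, and it has $\Psi$ as a piece. Its grading $x$ is unimodal on $\partial\Psi$, and we may assume $|x-\zeta|<1/2$. The two extreme points of $x$ on $\partial\Psi$ are branch points, because $x$ has local extrema only at two branch points of $s_0$.

The two zeros of $x$ on $\partial\Psi$ thus divide $\partial\hat\Psi$ into open arcs that both contain a corner. The line through their images strictly separates these arcs. So there are a form $\ell_\Psi$, nonconstant on the sides, and numbers $\alpha<\alpha'$ such that $\beta=\ell_\Psi\circ h'$ satisfies

$$\beta\le\alpha\ \text{ on }\partial\Psi\cap\{\zeta\le-\tfrac12\},\qquad\beta\ge\alpha'\ \text{ on }\partial\Psi\cap\{\zeta\ge\tfrac12\}.$$

Put $f=g=\beta$ on $\partial\Psi$. Off $\partial\Psi$, put $f=\alpha'$ on $\{\zeta\ge\frac12\}$ and $f=\min\beta$ elsewhere. Likewise put $g=\alpha$ on $\{\zeta\le-\frac12\}$ and $g=\max\beta$ elsewhere. Since $\zeta$ is a height, Lemma 6 gives a height with $\xi_\Psi(p)\le\alpha<\alpha'\le\xi_\Psi(p')$ for every $\zeta$-pair in $\Psi$. □

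## 7 Realizing a partition

**Proof of Theorem 1:** We start with (i) ⇒ (ii).

*Step 1: the sequence of states.* Let a leaf lie in a piece $\Phi_0$ of $s_0$. Extend the initial graph to a 2-connected graph containing it. Take an $st$-numbering of the part in $\Phi_0$, with $s,t$ two initial branch points joined by an auxiliary edge outside $\Phi_0$. Interpolate, and extend to heights on the subpieces. This gives a test function that is injective on the leaf. By affine rescaling and the Lindelöf property, there are test functions $\zeta_1,\zeta_2,\dots$ such that every pair of distinct aligned points is a $\zeta_k$-pair for some $k$.

Obtain $s_k$ from $s_{k-1}$ by applying Proposition 4 to $\zeta_k$, and then Proposition 3 with $\varepsilon=1/k$. In the intermediate state, the two fibers of a $\zeta_k$-pair in any piece are at distance at least some $c_k>0$. We make all subsequent tolerances sum to less than $c_k/3$.

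Write $G_k,Q_k,h_k,C_k$ for the data of $s_k$. Choose a finite set $W_k\subset G_k$ that contains the branch points and cuts $G_k$ into arcs of diameter less than $1/k$. By compactness there is $\Delta_k\in(0,1/k)$ with these properties:

- **(a)** If a point is within $\Delta_k$ of two facets of $Q_k$, they meet, and the point is within $1/k$ of their intersection.
- **(b)** If a convex body is within $\Delta_k$ of $Q_k$, every convex subset of its boundary is within $1/k$ of one facet of $Q_k$.
- **(c)** Disjoint convex hulls of subsets of $h_k(W_k)$ are at distance greater than $2\Delta_k$.

We make every later state a $\Delta_k$-refinement of $s_k$. With a small total tolerance, the $Q_k$ converge to a convex body $K$ with $0\in\operatorname{int}K$.

*Step 2: the limit map.* For $p\in\Sigma$, choose nested pieces $\Phi_k\ni p$ and points $z_k\in\Gamma_{\Phi_k}(p)\cap C_k(p)$. By Proposition 3, one of these two sets has diameter less than $1/k$. So the $z_k$ converge to a point $h(p)\in\partial K$. It does not depend on the choices, because either the pieces are unique or $C_k(p)$ is eventually a point. For every piece $\Phi\ni p$ of $s_k$,

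$$h(p)\in\big(\Gamma_\Phi(p)+\Delta_kB\big)\cap\big(C_k(p)+\Delta_kB\big). \tag{7}$$

On each piece of $s_k$, the map $h$ is within $2/k$ of a continuous map. If the fibers are short, take the midpoint of the fiber. Otherwise take $h_k$ composed with a retraction of each pocket onto its base. Hence $h$ is continuous on $\Sigma$. By the choice of the $c_k$, it is injective on each leaf.

*Step 3: limits of pieces and edges.* Consider a convergent sequence of pieces of $s_k$, with $k\to\infty$. By fineness and (C3), its limit lies in a face of dimension at most one, unless the pieces are eventually filled by one fixed plate, which is then the limit. An edge lies in two pieces, and these cannot contain the same plate. By (C2), every limit of edges of the $G_k$ therefore lies in a face of dimension at most one.

*Step 4: leaves.* A given leaf lies in a piece of each $s_k$. If that piece has short fibers, its facet has width at most $1/k$. If it is filled and $k$ is large, the leaf lies in an edge. By (7), the image of the leaf lies on a line, so it is a segment.

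*Step 5: plates.* Let $E$ be a plate. For large $k$, the piece $\Phi_k\supset E$ is $(1/k)$-filled by $E$. Let $b\in\partial E$ and $a,c\in\partial E\setminus\{b\}$. Let $J$ be the arc from $a$ to $c$ through $b$, with $J=\partial E$ if $a=c$. We claim that

$$h(b)\in\operatorname{conv}\{h(a),h(c)\}\quad\Longrightarrow\quad J\text{ lies in a leaf}. \tag{8}$$

Let $J'$ be the complementary arc from $a$ to $c$, a point if $a=c$. Pushing pockets onto their bases gives a homeomorphism $\partial E\to\partial\Phi_k$ that moves points by less than $1/k$. Enlarge the images of $b$ and $J'$ to arcs $I$ and $I'$, with ends in $W_k$, that contain the bases of the pockets at $b$ and at $a,c$, respectively. The enlargement is $O(1/k)$, so these arcs are disjoint for large $k$.

By (7) and (c), the convex hulls of $h_k(I)$ and $h_k(I')$ meet. For two disjoint arcs of a convex polygon, this is possible only if the complement of one of them lies in a side. By Step 3, $\partial E$ or $J$ lies in a leaf. This proves (8).

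The case $a=c$ shows that $h$ is injective on $\partial E$. The boundaries of the facets $\hat\Phi_k$ converge to the Jordan curve $h(\partial E)$. So the facets converge to a two-dimensional convex set $E^*\subset\partial K$ with relative boundary $h(\partial E)$.

*Step 6: injectivity.* Suppose $h(p)=h(p')$, and take nested pieces containing $p$ and $p'$. If the two sequences coincide, the points share a face by Step 3, so $p=p'$. Otherwise (a) and (7) give a point $q\in\Sigma$ in both limits with $h(q)=h(p)$. It shares a face with $p$ and a face with $p'$, so $p=q=p'$.

If $p\in\Sigma\setminus E$, then $p\notin\Phi_k$ for large $k$. If we had $h(p)\in E^*$, then (a) would give $h(p)\in h(\partial E)$, contrary to injectivity. Thus the relative interiors of the sets $E^*$ miss $h(\Sigma)$. They are open and connected in $\partial K$, with distinct boundaries, so they are pairwise disjoint.

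*Step 7: extension to $S$.* Each map $\partial E\to h(\partial E)$ extends to a homeomorphism $E\to E^*$. If there are infinitely many plates $E_j$, we must control these extensions. The areas of the $E_j^*$, and so their widths, tend to zero. Cut $E_j^*$ by parallel chords across its width, at spacings between $t_j$ and $2t_j$, where $t_j\to0$ slowly.

By (C4) and uniform continuity of $h^{-1}$, the preimages of the ends of each chord are joined by a chord of $E_j$. The diameters of these chords tend to zero at a rate independent of $t_j$. If $t_j\to0$ slowly enough, they are disjoint for large $j$. They divide $E_j$ into discs whose diameters tend to zero, and we extend $h$ disc by disc. The result is a continuous injection of $S$ into the 2-sphere $\partial K$, hence a homeomorphism.

*Step 8: the faces of $K$.* By Steps 4 and 5, the images of the cells are relatively open convex sets. By (b) and Step 3, every open segment in $\partial K$ lies in the image of a face. By (8), it lies in the image of a single cell. These images are therefore the maximal relatively open convex subsets of $\partial K$. By [13, Theorem 18.2], this proves (ii).

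(ii) ⇒ (i). Conditions (C1)–(C4) are invariant under homeomorphisms of the compact space $S$. The proper faces of $K$ satisfy (C1) and (C2), and they satisfy (C4) because they are convex. A limit of distinct faces is a convex subset of $\partial K$ that misses the relative interiors of the two-dimensional faces, since these are open in $\partial K$. This gives (C3).

(iii) ⇒ (ii). Use the body (1) and radial projection.

(ii) ⇒ (iii). Translate $K$ so that $0\in\operatorname{int}K$, and take the constraints $h(t)'x\ge-1$, $t\in S$. The feasible set is a convex body, and (1) returns $K$. For $z=h(p)$, the dual optimal solutions are the finite convex combinations of points $h(t)$ that equal $h(p)$. The points occurring in them form the smallest face of $K$ containing $h(p)$. This proves the last assertion. □

The theorem gives the following converse, up to homeomorphism, to the partition result of [6].

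**Corollary 1** *Let $\mathbb R^3\setminus\{0\}$ be partitioned into relatively open convex cones with pointed closures. Suppose that every nonzero face of one of these closures is again one of them, and that every limit of their traces on $S$ lies in one of them. Then a positively homogeneous homeomorphism maps the cones onto the linearity cones of an LSIP problem whose feasible set is a convex body.*

**Proof:** The traces satisfy (C1), and short great-circle arcs give (C4). A nonzero intersection of two closures is the closure of the cone containing one of its relative interior points, which gives (C2). A limit of distinct traces lies in one closed trace, is spherically convex, and misses the 2-cells, which gives (C3). Extend the homeomorphism of Theorem 1(iii) radially. □

**Example 1** *Take a sequence of pairwise disjoint closed arcs and discs in $S$ with diameters tending to zero. Let their relative interiors be cells, and let every other point be a 0-cell. Conditions (C1)–(C4) hold, so this partition is realized, even when the arcs and the discs are both dense.*

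**Example 2** *Cut $S$ into three lunes along three meridians. Fill each lune with a continuous family of disjoint arcs joining its sides and shrinking at the poles. Take these arcs as leaves, and the points of the meridians as 0-cells. Going around the sphere along three leaves defines an increasing homeomorphism of a meridian, which can be prescribed arbitrarily. Conditions (C1)–(C4) hold, so every such return map occurs, up to conjugacy, for the edges of a convex body.*

**Example 3** *Take disjoint parallel arcs converging to an arc $J$ disjoint from them, and let all points outside their interiors be 0-cells. Only (C3) fails. If $J$ is also a leaf and the approaching arcs are disjoint hairpins folding onto $J$, only (C4) fails. So neither condition can be dropped.*

## 8 Conclusions

We have characterized, up to homeomorphism, the linearity partitions of three-variable LSIP problems whose feasible set is a convex body, and with them the facial structures of three-dimensional convex bodies. Three remarks describe the scope of the result.

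1. Passing from finitely to infinitely many constraints adds exactly two conditions to those of Steinitz, namely (C3) and (C4). In the realizing problem, the same partition describes both the linearity cones and the unions of the supports of the dual optimal solutions.

2. The characterization is topological. It does not decide whether a given collection of cones, in its given position, is a linearity partition.

3. The restriction on the number of variables is essential. There is a triangulated 3-sphere with eight vertices that is not the boundary complex of any polytope [7], so the direct analogue of Theorem 1 fails in four variables.
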